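# ABSOLUTE CONVERGENCE THEOREMS BY HYBRID METHODS AND THE HILBERT–SCHMIDT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Lambda$ be a nonzero, bounded, positive diagonal operator on a real Hilbert space, and let $\mathcal E$ be the image of the unit ball under $\Lambda$. Given a nonincreasing sequence of closed convex sets whose intersection meets $\mathcal E$, we choose a point of each set without knowing the later sets. We prove that this can always be done along a path of finite length if and only if $\Lambda$ is a Hilbert–Schmidt operator. The optimal length is the Hilbert–Schmidt norm, up to absolute constants. For such $\Lambda$ we obtain a hybrid method which converges absolutely to a point of $F(S)\cap(A+B)^{-1}0$, provided that some solution differs from the initial point by an element of the range of $\Lambda$. Here $S$ is super hybrid with $\gamma\ne-1$, $A$ is inverse strongly monotone and $B$ is maximal monotone. If $\Lambda$ is not Hilbert–Schmidt, then no deterministic method using only resolvents converges absolutely to a minimizer for all continuous convex functions whose minimizers form a nonempty subset of $\mathcal E$.

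**Key Words and Phrases**: Hilbert space, hybrid method, absolute convergence, Hilbert–Schmidt operator, super hybrid mapping, maximal monotone operator, nested convex body chasing.

**2020 Mathematics Subject Classification**: 47H10, 47H05, 47B10, 68W27.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $S:C\to H$, we write $F(S)$ for the fixed point set. A mapping $A:C\to H$ is $\mu$-inverse strongly monotone, where $\mu>0$, if
$$\langle x-y,Ax-Ay\rangle\ge\mu\|Ax-Ay\|^2,\qquad x,y\in C.$$
The length of a sequence $\{x_n\}$ is $\sum_n\|x_{n+1}-x_n\|$. We say that the sequence converges *absolutely* if its length is finite. Absolute convergence implies strong convergence.

Kuo and Takahashi [10] studied the set $F(S)\cap(A+B)^{-1}0$, where $S$ is super hybrid, $A$ is inverse strongly monotone and $B$ is maximal monotone. They proved strong convergence to a point of this set by the hybrid method of Nakajo and Takahashi [12] and by the shrinking projection method of Takahashi, Takeuchi and Kubota [15]. Their second proof has two parts. The operators produce closed convex sets $C_1\supset C_2\supset\cdots$ containing all solutions. Then Tsukada's theorem [17] shows that the metric projections $P_{C_n}x$ converge strongly.

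This argument gives square summable steps, but the projections can have infinite length even in the plane; see Example 2.2. It is natural to ask when another choice of $x_n\in C_n$ converges absolutely. Finite length is known for descent methods under a Kurdyka–Łojasiewicz inequality [2] and for bounded self-contracted curves in finite dimensions [7]. Neither hypothesis is available here.

In $\mathbb R^d$, the choice of the points $x_n$ is known as nested convex body chasing. Friedman and Linial [8] showed that sets in the unit ball can force a length of order $\sqrt d$. Bubeck, Klartag, Lee, Li and Sellke [4] obtained the upper bound $O(\sqrt{d\log d})$, and the recent preprint [5] obtains $O(\sqrt d)$. For sets which are not nested, the optimal competitive ratio has order $d$, by Sellke [14] and Christianson [6]. These bounds depend on the dimension.

In this paper, we answer the question for ellipsoids with semiaxes $\lambda_k$ in Hilbert spaces of any dimension. The optimal length has order
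$$\Big(\sum_k\lambda_k^2\Big)^{1/2},$$
with no logarithmic loss, and finite length cannot be guaranteed when the series diverges (Theorems 3.4 and 3.7). When the series converges and a solution lies in a multiple of the ellipsoid centered at the initial point, we obtain an absolute convergence theorem for the problem of [10], with summable residuals (Theorem 3.5). The converse holds for all deterministic methods which evaluate resolvents, whether or not they are hybrid methods (Theorem 3.6). The case of a Euclidean ball recovers the bound of [5]. That case is not new, and our proof does not use it.

The main step is the construction of an almost concave function which is monotone in a convex set and has its gradient in that set. Averaging over random directions to obtain a monotone potential comes from the Steiner point methods of [4, 14]. We repeatedly insert an oscillating Gaussian average between the two envelopes of Lasry and Lions [11]. The converse combines the cube example of [8] with the resisting oracle technique of Nemirovski and Yudin [13].

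Our constants are large, and we make no claim about the cost of computing the selected points. The limit of our method need not be the solution nearest to the initial point.

## 2. Preliminaries

Throughout, $\{e_k\}$ is a nonempty finite or countable orthonormal system in $H$, and $\{\lambda_k\}$ is a bounded family of positive numbers. We put
$$\Lambda h=\sum_k\lambda_k\langle h,e_k\rangle e_k,\qquad \mathcal E=\{\Lambda h:\|h\|\le1\},\qquad \|\Lambda\|_2=\Big(\sum_k\lambda_k^2\Big)^{1/2}.$$
Every nonzero compact positive operator has this form. The operator $\Lambda$ is Hilbert–Schmidt if $\|\Lambda\|_2<\infty$, and then $\mathcal E$ is compact.

A *selection rule* $\Sigma$ assigns a point $\Sigma(C_1,\dots,C_n)\in C_n$ to each finite sequence $C_1\supset\cdots\supset C_n$ of nonempty closed convex subsets of $H$.

Following [9], a mapping $T:C\to H$ is $(\alpha,\beta)$-generalized hybrid if
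$$\alpha\|Tx-Ty\|^2+(1-\alpha)\|x-Ty\|^2\le\beta\|Tx-y\|^2+(1-\beta)\|x-y\|^2 \tag{2.1}$$
for all $x,y\in C$. Taking $x\in F(T)$ gives $\|Ty-x\|\le\|y-x\|$. A mapping $S:C\to H$ is $(\alpha,\beta,\gamma)$-super hybrid if, for all $x,y\in C$,
$$\begin{aligned}\alpha\|Sx-Sy\|^2&+(1-\alpha+\gamma)\|x-Sy\|^2\\ &\le(\beta+(\beta-\alpha)\gamma)\|Sx-y\|^2+(1-\beta-(\beta-\alpha-1)\gamma)\|x-y\|^2\\&\quad+(\alpha-\beta)\gamma\|x-Sx\|^2+\gamma\|y-Sy\|^2.\end{aligned}$$
The next lemma is from [16].

**Lemma 2.1.** *Let $\gamma\ne-1$ and let $S:C\to H$ be $(\alpha,\beta,\gamma)$-super hybrid. Then $T=(S+\gamma I)/(1+\gamma)$ is $(\alpha,\beta)$-generalized hybrid, and $F(T)=F(S)$.*

Let $B$ be maximal monotone with $D(B)\subset C$, and put $J_r=(I+rB)^{-1}$. If $A$ is $\mu$-inverse strongly monotone and $0<r\le2\mu$, then $J_r(I-rA)$ is nonexpansive and its fixed point set is $(A+B)^{-1}0$. The graph of $B$ is closed. See [3] for these facts.

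**Example 2.2.** For $n\ge9$, put $t_n=\sum_{k\ge n}4/k^2\le1/2$ and $w_n=((-1)^n/n,\,1-t_n)\in\mathbb R^2$. For $m>n$,
$$\langle w_m-w_n,w_n\rangle\ge-\frac2{n^2}+\frac4{n^2}\cdot\frac12=0.$$
Thus $w_n=P_{C_n}0$, where $C_n=\overline{\operatorname{co}}\{w_m:m\ge n\}$. The sequence $\{w_n\}$ has infinite length.

For a symmetric matrix $P$, write $P[u]=\langle Pu,u\rangle$, and let $\preceq$ denote the order of quadratic forms. For $P\succeq0$ and $Q\succ0$, the parallel sum [1] is defined by
$$(P:Q)[u]=\min_w\{P[w]+Q[u-w]\}.$$
The minimizer is $w=(P+Q)^{-1}Qu$, and $(P:Q)u=Q(u-w)$. The parallel sum is monotone in both arguments, and $0\preceq P:Q\prec Q$. Since $X[u]\le2X[w]+2X[u-w]$ for $X\succeq0$, we have
$$0\preceq X\preceq P,\quad X\preceq Q\quad\Longrightarrow\quad X\preceq2(P:Q). \tag{2.2}$$

Let $U=\{v\in\mathbb R^d:\|v\|<2\}$. Let $\mathcal R$ be the class of $C^2$ functions $f(\xi,v)$ on $\mathbb R^d\times U$ with bounded first and second derivatives. We write $D^2f[a,u]$ for the second derivative in the direction $(a,u)$. For $Q\succ0$, define
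$$f^Q(\xi,v)=\inf_\zeta\{f(\zeta,v)+\tfrac12Q[\xi-\zeta]\},\qquad f_Q(\xi,v)=\sup_\zeta\{f(\zeta,v)-\tfrac12Q[\xi-\zeta]\}.$$

**Lemma 2.3.** *Let $f\in\mathcal R$. In each statement below, the derivatives of $f$ are evaluated at $(\zeta,v)$, where $\zeta$ is the unique optimizer.*

(1) *If $f$ is convex in $\xi$, then $f^Q\in\mathcal R$, $\nabla f^Q=\nabla f$, and*
$$D^2f^Q[a,u]=\min_b\{D^2f[b,u]+Q[a-b]\}.$$
*Moreover, $(f^Q)_Q=f$.*

(2) *If $\nabla_\xi^2f\preceq Q'$ for a constant matrix $Q'\prec Q$, then $f_Q\in\mathcal R$, $\nabla f_Q=\nabla f$, and*
$$D^2f_Q[a,u]=\max_b\{D^2f[b,u]-Q[a-b]\}.$$

*Proof.* The objective is uniformly strongly convex in (1) and uniformly strongly concave in (2). By the implicit function theorem, the optimizer is a $C^1$ function with bounded derivatives. Differentiating the optimal value once gives the gradient formulas. Differentiating again gives the Schur complement of the Hessian of the objective, which is the stated minimum or maximum.

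Finally, $f^Q(\zeta,v)\le f(\xi,v)+\frac12Q[\zeta-\xi]$. In the convex case equality holds at $\zeta=\xi+Q^{-1}\nabla_\xi f(\xi,v)$. Hence $(f^Q)_Q=f$. $\square$

## 3. Absolute convergence theorems

We begin in $\mathbb R^d$. Fix a matrix $\Gamma\succ0$ and a nonempty compact convex set $K$. We say that $f\in\mathcal R$ is *of type* $(s,L,Q)$ if the following conditions hold at every point, with $P=\nabla_\xi^2f$:

(P1) $0\preceq P\preceq\Gamma$;

(P2) $\nabla_\xi f\in K$ and $\nabla_vf-s\nabla_\xi f\in(1-s)K$;

(P3) $D^2f[a,u]\le L\big(P[a]+(P:Q)[u]\big)-L^{-1}P[u]$ for all $a,u$.

For $0\le s\le1$, these conditions imply
$$\nabla_vf\in K,\qquad \nabla_v^2f\preceq LQ. \tag{3.1}$$
The following lemma reduces the remaining convexity in $v$ by a fixed factor, at a cost proportional to the trace of $Q$.

**Lemma 3.1.** *Let $L\ge6$ and $Q\succ0$. There is an order preserving transformation $f\mapsto\hat f$, depending only on $L$ and $Q$, with the following property. If $f$ is of type $(s,L,Q)$ and $1/(2L)\le s\le1$, then $\hat f$ is of type*
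$$\Big(s-\frac1{2L},\ 26L,\ 10^{-7}Q\Big),$$
*and*
$$f\le\hat f\le f+576\cdot10^8L^4\operatorname{tr}Q. \tag{3.2}$$

*Proof.* Put
$$\omega=10^{-4},\qquad\kappa=24L^2,\qquad\sigma=\frac\kappa\omega,\qquad\delta=\frac1{192L^3},\qquad\eta=\frac1{2L}.$$
Then $4\delta\kappa=\eta$ and $\delta\kappa^2=3L$. Let $g$ be a standard Gaussian vector in $\mathbb R^d$. For $v\in U$, define
$$Z=\exp\big(i\omega\langle v,g\rangle+\tfrac12\omega^2\|v\|^2\big)$$
and
$$q=\frac{1+\delta\operatorname{Re}Z}{1+\delta},\qquad q_1=\frac{\delta\operatorname{Re}(i\kappa Z)}{1+\delta},\qquad q_2=-\frac{\delta\kappa^2\operatorname{Re}Z}{1+\delta}.$$
We have $\mathbb EZ=1$, $1\le|Z|\le2$ and $\frac12\le1+\delta\operatorname{Re}Z\le\frac32$. Also, $q$ is even in $g$. Therefore
$$0<q\le\tfrac32,\qquad\mathbb Eq=1,\qquad\mathbb Eq_1=0,\qquad\mathbb E(qg)=0.$$
Write $\mathbb E_qY=\mathbb E(qY)$, $\rho=q_1/q$ and $\theta=q_2/q$. Let $N$ be the event $\omega|\langle v,g\rangle|>1$. Outside $N$ we have $\operatorname{Re}Z\ge\frac12$. Together with Chebyshev's inequality, this gives
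$$|\rho|\le\eta,\qquad|\theta|\le12L,\qquad\theta\le-L\ \text{ outside }N,\qquad\mathbb E_q1_N\le6\omega^2\le10^{-7}. \tag{3.3}$$

Now define
$$F=f^Q,\qquad G(\xi,v)=\mathbb E\big(qF(\xi+\sigma g,v)\big),\qquad\hat f=G_Q.$$
Each of these operations preserves order.

We first compute the derivatives of $G$. Let $\phi$ be a $C^1$ function with bounded gradient. Gaussian integration by parts shows that the derivative of $\mathbb E(Z\phi(\xi+\sigma g))$ with respect to $v$, in the direction $u$, is
$$\mathbb E\big((i\omega\langle u,g\rangle+\omega^2\langle u,v\rangle)Z\phi(\xi+\sigma g)\big)=i\kappa\,\mathbb E\big(Z\,\partial_u\phi(\xi+\sigma g)\big).$$
By Lemma 2.3, $F\in\mathcal R$. Applying the last identity to $F$ and to its first derivatives, we obtain $G\in\mathcal R$ and
$$\nabla_\xi G=\mathbb E_q\nabla_\xi F,\qquad\nabla_vG=\mathbb E_q(\nabla_vF+\rho\nabla_\xi F), \tag{3.4}$$
$$D^2G[b,u]=\mathbb E_q\big(D^2F[b+\rho u,u]+(\theta-\rho^2)R[u]\big). \tag{3.5}$$
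Here $R=\nabla_\xi^2F=P:Q$, with $P$ evaluated at the corresponding minimizer. In particular,
$$0\preceq\nabla_\xi^2G\preceq\Gamma:Q\prec Q.$$
So Lemma 2.3(2) applies to $G$, and $\hat f\in\mathcal R$.

Since $0\preceq R\preceq Q$ and $\mathbb E_qg=0$, we have
$$F\le G\le F+\tfrac12\sigma^2\mathbb E_qQ[g]\le F+\sigma^2\operatorname{tr}Q.$$
Taking upper envelopes and using $F_Q=f$ proves (3.2).

Next, we check (P2). The envelopes only change the point at which the gradient is evaluated, so it suffices to consider $G$. By (3.4), $\nabla_\xi G\in K$ and
$$\nabla_vG-(s-\eta)\nabla_\xi G=\mathbb E_q(\nabla_vF-s\nabla_\xi F)+\mathbb E_q\big((\eta+\rho)\nabla_\xi F\big).$$
The first term belongs to $(1-s)K$. The second belongs to $\eta K$, because $\eta+\rho\ge0$ and $\mathbb E_q\rho=0$. This proves (P2) with $s-\eta$ in place of $s$.

It remains to check (P1) and (P3). Fix a point and put $\hat P=\nabla_\xi^2\hat f$ there. Below, the derivatives of $G$, $F$ and $f$ are evaluated at the corresponding optimizers. Thus $P$, $R$ and $D^2f$ are random.

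Let $w$ be any bounded random vector with $\mathbb E_qw=a$. For every $b\in\mathbb R^d$, we have
$$D^2F[b+\rho u,u]\le D^2f[w+\rho u,u]+Q[b-w]$$
by Lemma 2.3(1), and
$$\mathbb E_qQ[b-w]=Q[b-a]+\mathbb E_qQ[w-a]. \tag{3.6}$$
Hence Lemma 2.3(2) and (3.5) give
$$D^2\hat f[a,u]\le\mathbb E_q\big(D^2f[w+\rho u,u]+Q[w-a]+\theta R[u]\big). \tag{3.7}$$
We also have
$$\hat P[a]=\max_b\{\mathbb E_qR[b]-Q[b-a]\}. \tag{3.8}$$
Taking $b=a$ in (3.8), and $u=0$, $w=a$ in (3.7), we obtain
$$0\preceq\mathbb E_qR\preceq\hat P\preceq\mathbb E_qP\preceq\Gamma. \tag{3.9}$$
This proves (P1).

Let $b$ be the maximizer in (3.8), and choose $w=(P+Q)^{-1}Qb$. Then $Rb=Q(b-w)$, while optimality gives $\mathbb E_qRb=Q(b-a)$. Thus $\mathbb E_qw=a$. Since $R[b]=P[w]+Q[b-w]$, it follows from (3.6) that
$$\hat P[a]=\mathbb E_q\big(P[w]+Q[w-a]\big). \tag{3.10}$$
By (P3) for $f$ and $2L\eta^2=1/(2L)$,
$$D^2f[w+\rho u,u]\le2LP[w]+LR[u]-\frac1{2L}P[u].$$
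Substitute this in (3.7). Using (3.3), (3.9) and (3.10), we get
$$\begin{aligned}D^2\hat f[a,u]&\le2L\hat P[a]-\frac1{2L}\hat P[u]+\mathbb E_q\big((L+\theta)R[u]\big)\\&\le2L\hat P[a]-\frac1{2L}\hat P[u]+13L\,X[u],\end{aligned}$$
where $X=\mathbb E_q(1_NR)$. By (3.9), $0\preceq X\preceq\hat P$. By (3.3), $X\preceq10^{-7}Q$. So (2.2) yields
$$X\preceq2(\hat P:10^{-7}Q).$$
This proves (P3) with $26L$ and $10^{-7}Q$. $\square$

**Lemma 3.2.** *There is an absolute constant $c_0$ with the following property. Let $\Gamma\succ0$ be a matrix on $\mathbb R^d$ and let $m\ge1$ be an integer. To each nonempty compact convex $K\subset\mathbb R^d$ one can assign $\Psi_K\in C^2(U)$ so that*

(1) *$\Psi_{K'}\le\Psi_K$ whenever $K'\subset K$;*

(2) *$\nabla\Psi_K\in K$ and $\nabla^2\Psi_K\preceq6\cdot2^{-m}\Gamma$;*

(3) *$\Psi_K(v)\le c_0\operatorname{tr}\Gamma$ for $\|v\|\le1$, and $\Psi_K(0)\ge-\frac12\Gamma^{-1}[z]$ for $z\in K$.*

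*Proof.* Put
$$\psi_K(\xi)=\max_{y\in K}\{\langle\xi,y\rangle-\tfrac12\Gamma^{-1}[y]\},\qquad f_0(\xi,v)=\mathbb E\psi_K(\xi+v+g).$$
The function $\psi_K$ is the conjugate of a function which is strongly convex with modulus $\Gamma^{-1}$. Hence both $\psi_K$ and $\frac12\Gamma[\cdot]-\psi_K$ are convex, and $\nabla\psi_K$ is the maximizer, which lies in $K$. It follows that $f_0\in\mathcal R$ satisfies (P1), and (P2) with $s=1$. By (2.2), $P\preceq2(P:\Gamma)$. Therefore
$$D^2f_0[a,u]=P[a+u]\le2P[a]+6(P:\Gamma)[u]-P[u].$$
Thus $f_0$ is of type $(1,6,\Gamma)$.

Put $L_j=6\cdot26^j$ and $Q_j=10^{-7j}\Gamma$. Since $\sum_{j\ge0}1/(2L_j)<1$, we can apply Lemma 3.1 repeatedly. This gives functions $f_j$ of type $(s_j,L_j,Q_j)$ with $0<s_j\le1$. Define $\Psi_K(v)=f_m(0,v)$.

Property (1) holds because $\psi_K$ is monotone in $K$, and all later operations preserve order and are independent of $K$. Property (2) follows from (3.1).

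For $\|v\|\le1$ and $z\in K$,
$$f_0(0,v)\le\tfrac12\mathbb E\Gamma[v+g]\le\operatorname{tr}\Gamma,\qquad f_0(0,0)\ge\psi_K(0)\ge-\tfrac12\Gamma^{-1}[z].$$
So (3) follows from (3.2), with
$$c_0=1+576\cdot10^8\cdot6^4\sum_{j\ge0}(26^4\cdot10^{-7})^j<\infty.\qquad\square$$

We now return to the Hilbert space $H$.

**Lemma 3.3.** *Suppose that $\|\Lambda\|_2<\infty$. To each nonempty closed convex $K\subset\mathcal E$ one can assign a function $\Phi_K:\mathcal E\to\mathbb R$ so that*

(1) *$\Phi_{K'}\le\Phi_K$ whenever $K'\subset K$;*

(2) *$\Phi_K(0)\le c_0\|\Lambda\|_2$ and $\Phi_K\ge-\frac12\|\Lambda\|_2$;*

(3) *for every $p\in\mathcal E$ there is $p'\in K$ with $\|p'-p\|+\Phi_K(p')\le\Phi_K(p)$.*

*Proof.* Let $\Pi_m$ be the orthogonal projection onto $H_m=\operatorname{span}\{e_k:k\le m\}$. Apply Lemma 3.2 in $H_m$, with the integer $m$, the set $\Pi_mK$ and the matrix
$$\Gamma_m=\Lambda^2|_{H_m}\big/\|\Lambda\|_2.$$
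Denote the resulting function by $\Psi_{K,m}$. Put
$$\Phi_{K,m}(p)=\max\{\Psi_{K,m}(v)-\langle v,p\rangle:v\in H_m,\ \|v\|\le1\},\qquad\Phi_K=\liminf_{m\to\infty}\Phi_{K,m}.$$
Each $\Phi_{K,m}$ is $1$-Lipschitz. We have $\operatorname{tr}\Gamma_m\le\|\Lambda\|_2$, and $\Gamma_m^{-1}[\Pi_mz]\le\|\Lambda\|_2$ for $z\in\mathcal E$. Thus $\Phi_K$ is finite and satisfies (1) and (2).

Fix $p\in\mathcal E$. Let $v_m$ attain the maximum defining $\Phi_{K,m}(p)$, and put $p_m=\nabla\Psi_{K,m}(v_m)\in\Pi_mK$. The optimality condition on the unit ball gives
$$\langle p_m-\Pi_mp,v_m\rangle=\|p_m-\Pi_mp\|.$$
Put $\varepsilon_m=12\cdot2^{-m}\|\Lambda\|_2$. By Lemma 3.2(2), for $v\in H_m$ with $\|v\|\le1$,
$$\Psi_{K,m}(v)\le\Psi_{K,m}(v_m)+\langle p_m,v-v_m\rangle+\varepsilon_m.$$
Consequently,
$$\begin{aligned}\Phi_{K,m}(p_m)&\le\Psi_{K,m}(v_m)-\langle p_m,v_m\rangle+\varepsilon_m\\&=\Phi_{K,m}(p)-\|p_m-\Pi_mp\|+\varepsilon_m.\end{aligned}\tag{3.11}$$
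Take a subsequence along which $\Phi_{K,m}(p)\to\Phi_K(p)$. Since $K$ is compact and $\Pi_m\to I$ uniformly on $\mathcal E$, we may also assume that $p_m\to p'\in K$. The common Lipschitz bound and (3.11) now give (3). $\square$

**Theorem 3.4.** *There is an absolute constant $c$ with the following property. Let $\Lambda$ be Hilbert–Schmidt and let $x\in H$. Then there is a selection rule $\Sigma=\Sigma_{\Lambda,x}$ such that, for every nonincreasing sequence $\{C_n\}$ of closed convex sets and every $h\in H$ with $x+\Lambda h\in\bigcap_nC_n$, the points $x_0=x$ and $x_n=\Sigma(C_1,\dots,C_n)$ satisfy*
$$\sum_{n\ge1}\|x_n-x_{n-1}\|\le c\,\|\Lambda\|_2\|h\|. \tag{3.12}$$
*Moreover, $x_n=x$ whenever $x\in C_n$.*

*Proof.* First consider nonempty closed convex sets $\mathcal E=K_0\supset K_1\supset\cdots$. Fix one choice of $p'$ in Lemma 3.3(3) for each pair $(K,p)$. Put $p_0=0$, and let $p_n$ be the point chosen for $(K_n,p_{n-1})$. Then
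$$\|p_n-p_{n-1}\|\le\Phi_{K_n}(p_{n-1})-\Phi_{K_n}(p_n)\le\Phi_{K_{n-1}}(p_{n-1})-\Phi_{K_n}(p_n).$$
Summing, we obtain
$$\sum_{n\ge1}\|p_n-p_{n-1}\|\le(c_0+1)\|\Lambda\|_2. \tag{3.13}$$

In general, put
$$d_n=\inf\{\|h'\|:x+\Lambda h'\in C_n\}.$$
This sequence is nondecreasing, and a finite infimum is attained. If $d_n=0$, select $x$. If $d_n=\infty$, select $P_{C_n}x$; this case does not occur under our hypothesis.

Otherwise, let $M_n$ be the least number $2^j$, $j\in\mathbb Z$, with $2^j\ge d_n$. On each block of consecutive indices with the same value $M_n=M$, start the preceding procedure afresh with the sets
$$K_n=M^{-1}(C_n-x)\cap\mathcal E,$$
and select $x_n=x+Mp_n\in C_n$. This point depends only on $C_1,\dots,C_n$.

By (3.13), the path from $x$ through one block has length at most $(c_0+1)M\|\Lambda\|_2$. Returning to $x$ at the end of the block costs at most the same amount. The values of $M$ are distinct powers of $2$, all less than $2\|h\|$, so their sum is at most $4\|h\|$. Hence (3.12) holds with $c=8(c_0+1)$. $\square$

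Using this selection rule, we prove our convergence theorem. The method uses $\Lambda$, but it needs no bound on $\|h\|$.

**Theorem 3.5.** *Let $C$ be a nonempty closed convex subset of $H$. Let $A:C\to H$ be $\mu$-inverse strongly monotone, let $B$ be maximal monotone with $D(B)\subset C$, and let $S:C\to H$ be $(\alpha,\beta,\gamma)$-super hybrid with $\gamma\ne-1$. Put $\Omega=F(S)\cap(A+B)^{-1}0$. Let $\Lambda$ be Hilbert–Schmidt, let $x\in C$, and suppose that $x+\Lambda h\in\Omega$ for some $h\in H$. Define $C_1=C$, $x_1=x$ and*
$$\begin{cases}z_n=J_{r_n}(I-r_nA)x_n,\\ y_n=\frac1{1+\gamma}Sz_n+\frac\gamma{1+\gamma}z_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|z_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=\Sigma_{\Lambda,x}(C_1,\dots,C_{n+1}),\end{cases}$$
*where $0<r\le r_n\le2\mu$. Then $\{x_n\}$ converges absolutely to a point of $\Omega$, and*
$$\sum_n\|x_{n+1}-x_n\|\le c\|\Lambda\|_2\|h\|, \tag{3.14}$$
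$$\sum_n\Big(\|x_n-z_n\|+\frac{\|z_n-Sz_n\|}{|1+\gamma|}\Big)\le4c\|\Lambda\|_2\|h\|. \tag{3.15}$$

*Proof.* Let $T$ be as in Lemma 2.1, so that $y_n=Tz_n$. After squaring, the two inequalities defining $C_{n+1}$ are affine in $z$. Thus each $C_n$ is closed and convex.

Every $z\in\Omega$ is fixed by the nonexpansive mapping $J_{r_n}(I-r_nA)$ and by the generalized hybrid mapping $T$. So it satisfies both inequalities. By induction, $\Omega\subset C_n$ for all $n$, and the iteration is well defined. Theorem 3.4 gives (3.14). In particular, $x_n\to\bar x$ for some $\bar x\in C$.

Since $x_{n+1}\in C_{n+1}$,
$$\|y_n-x_{n+1}\|\le\|z_n-x_{n+1}\|\le\|x_n-x_{n+1}\|.$$
Hence both $\|x_n-z_n\|$ and $\|z_n-y_n\|$ are at most $2\|x_{n+1}-x_n\|$. This proves (3.15), and it shows that $z_n\to\bar x$ and $Tz_n\to\bar x$.

Apply (2.1) to the pair $(z_n,\bar x)$ and pass to the limit. We obtain $\|\bar x-T\bar x\|^2\le0$, so $\bar x\in F(S)$. Finally,
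$$r_n^{-1}(x_n-z_n)-Ax_n\in Bz_n.$$
The left side converges to $-A\bar x$, because $A$ is continuous and $r_n\ge r$. Since the graph of $B$ is closed, $-A\bar x\in B\bar x$. Thus $\bar x\in\Omega$. $\square$

Next, we show that the Hilbert–Schmidt condition is necessary, even if $A=B=0$ and $S$ is the resolvent of a subdifferential.

Let $\mathcal C_\Lambda$ be the class of continuous convex functions $\varphi:H\to\mathbb R$ whose minimizers form a nonempty subset of $\mathcal E$. A *resolvent method* produces, at step $n$, an iterate $x_n\in H$, a query point $u_n\in H$ and a parameter $r_n>0$. It then receives the answer $(I+r_n\partial\varphi)^{-1}u_n$. The triple $(x_n,u_n,r_n)$ may be any deterministic function of the earlier answers.

**Theorem 3.6.** *Suppose that the iterates of a resolvent method converge weakly to a minimizer of $\varphi$ for every $\varphi\in\mathcal C_\Lambda$. Then there is $\varphi\in\mathcal C_\Lambda$ for which*
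$$\sum_n\|x_{n+1}-x_n\|\ge\tfrac14\|\Lambda\|_2.$$
*This includes the case $\|\Lambda\|_2=\infty$.*

*Proof.* By the converse of the Cauchy–Schwarz inequality, there are $t_k>0$ with $\sum_kt_k^2\le1$ such that the numbers $a_k=\lambda_kt_k$ satisfy $\sum_ka_k=\|\Lambda\|_2$. Start with the intervals $I_k=[-a_k,a_k]$. We shall shrink them while answering the queries.

Put $n_1=1$. At step $n_k$, choose a sign $s_k$ with $s_k\langle x_{n_k},e_k\rangle\le0$, and replace $I_k$ by $s_k[a_k/2,a_k]$. Let $n_{k+1}$ be the first later step $n$, if any, with
$$s_k\langle x_n,e_k\rangle\ge a_k/4.$$
In addition, at every step $n$, after any such replacement, shrink $I_1$ to a nondegenerate closed subinterval not containing $\langle u_n,e_1\rangle$. With the current intervals, put
$$K_n=\Big\{\sum_k\tau_ke_k:\tau_k\in I_k\Big\}.$$
These sets are nonempty, compact, convex and nonincreasing. They lie in $\mathcal E$, and $u_n\notin K_n$.

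At step $n$ we give the answer $w_n=(I+r_n\partial\varphi_n)^{-1}u_n$, where
$$\varphi_n=\max_{j\le n}\varepsilon_j\,d(\cdot,K_j)^2.$$
Here $\varepsilon_n\in(0,1]$ is chosen so that
$$\varepsilon_n\,d(w_j,K_n)^2\le\varphi_j(w_j),\qquad j<n. \tag{3.16}$$
This choice is possible because $\varphi_j(w_j)>0$. Indeed, otherwise $w_j\in K_j$, and so $0\le\varphi_j(y)\le\|y-w_j\|^2$ for all $y$. Then $\partial\varphi_j(w_j)=\{0\}$, which gives the contradiction $u_j=w_j\in K_j$.

Put $\varphi=\sup_n\varphi_n$. This convex function is bounded on bounded sets, hence continuous. Its set of minimizers is $\bigcap_nK_n\ne\emptyset$, so $\varphi\in\mathcal C_\Lambda$. We have $\varphi\ge\varphi_n$, and (3.16) gives $\varphi(w_n)=\varphi_n(w_n)$. Therefore $w_n$ also minimizes $r_n\varphi+\frac12\|\cdot-u_n\|^2$. Thus all our answers are the correct answers for $\varphi$.

By hypothesis, $\{x_n\}$ converges weakly to some $\bar x\in\bigcap_nK_n$. If $n_k$ is finite, then $s_k\langle\bar x,e_k\rangle\ge a_k/2$, and hence $n_{k+1}$ is finite. It follows that
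$$\sum_n\|x_{n+1}-x_n\|\ge\sum_k\|x_{n_{k+1}}-x_{n_k}\|\ge\frac14\sum_ka_k.\qquad\square$$

Combining these results, we obtain the characterization.

**Theorem 3.7.** *The following are equivalent.*

(1) *$\Lambda$ is a Hilbert–Schmidt operator.*

(2) *Some selection rule produces a sequence of finite length for every nonincreasing sequence of closed convex sets whose intersection meets $\mathcal E$.*

(3) *Some resolvent method converges absolutely to a minimizer of $\varphi$ for every $\varphi\in\mathcal C_\Lambda$.*

*In this case, the best uniform bounds on the length in* (2) *and* (3) *lie between $\frac14\|\Lambda\|_2$ and $c\|\Lambda\|_2$.*

*Proof.* Theorem 3.4 with $x=0$ shows that (1) implies (2), with the bound $c\|\Lambda\|_2$.

Given a rule $\Sigma$ as in (2), use it in the iteration of Theorem 3.5 with
$$C=H,\quad x_1=\Sigma(H),\quad A=B=0,\quad\gamma=0,\quad S=(I+\partial\varphi)^{-1}.$$
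The convergence proof there uses only $x_n\in C_n$ and finiteness of the length. So (3) holds, and any uniform bound in (2) is also a bound in (3).

Theorem 3.6 shows that (3) implies (1), and it gives the lower bound. $\square$

## 4. Applications

We first obtain a rate for the residuals. Let $\Delta_n$ be the $n$th term of the series in (3.15).

**Theorem 4.1.** *Under the hypotheses of Theorem 3.5,*
$$\min_{j\le n}\Delta_j\le\frac{4c\|\Lambda\|_2\|h\|}{n}\qquad\text{and}\qquad n\min_{j\le n}\Delta_j\to0.$$

*Proof.* The first assertion follows from (3.15). For the second, observe that
$$n\min_{j\le n}\Delta_j\le2\sum_{j>n/2}\Delta_j\to0.\qquad\square$$

If $\dim H=d<\infty$, we may take $\Lambda=I$. The hypothesis on the solution set then reduces to $\Omega\ne\emptyset$, and the bound (3.14) becomes $c\sqrt d\,\|x-P_\Omega x\|$.

Next, we consider the solution set of a variational inequality,
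$$VI(A,C)=\{z\in C:\langle Az,y-z\rangle\ge0\text{ for all }y\in C\}.$$
Recall that $S$ is a $k$-strict pseudo-contraction, where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C.$$

**Theorem 4.2.** *Let $C\subset H$ be nonempty, closed and convex. Let $A:C\to H$ be $\mu$-inverse strongly monotone and let $S:C\to H$ be a $k$-strict pseudo-contraction. Let $\Lambda$ be Hilbert–Schmidt, let $x\in C$, and suppose that $x+\Lambda h\in F(S)\cap VI(A,C)$. Generate $\{x_n\}$ as in Theorem 3.5, with*
$$z_n=P_C(x_n-r_nAx_n),\qquad y_n=kz_n+(1-k)Sz_n.$$
*Then $\{x_n\}$ converges to a point of $F(S)\cap VI(A,C)$ and has length at most $c\|\Lambda\|_2\|h\|$.*

*Proof.* The mapping $kI+(1-k)S$ is nonexpansive, hence $(1,0,0)$-super hybrid, and its fixed point set is $F(S)$. Apply Theorem 3.5 to this mapping, with $B$ the normal cone operator of $C$. Then $J_r=P_C$ and $(A+B)^{-1}0=VI(A,C)$. $\square$

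Finally, we determine how much smoothness of the solutions is needed for absolute convergence in $L^2$.

**Theorem 4.3.** *Let $H=L^2(\mathbb T^m)$ and $s\ge0$. Consider the continuous convex functions on $H$ whose minimizers form a nonempty subset of the unit ball of the Sobolev space $H^s(\mathbb T^m)$. There is a resolvent method which converges absolutely in $L^2$ to a minimizer of every such function if and only if $s>m/2$.*

*Proof.* The Sobolev unit ball is the ellipsoid of $\Lambda=(I-\Delta)^{-s/2}$, where $\Delta$ is the Laplacian. We have
$$\|\Lambda\|_2^2=\sum_{j\in\mathbb Z^m}(1+|j|^2)^{-s},$$
which is finite exactly when $s>m/2$. Apply Theorem 3.7. $\square$

Theorem 3.7 also decides the cases on the logarithmic scale. For example, if $\lambda_k=k^{-1/2}(\log(k+1))^{-t}$ for all $k\ge1$, then absolute convergence can be guaranteed exactly when $t>1/2$.
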